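\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title[Sharp performance rates for finite-horizon kEDMD-MPC]{Finite-horizon kernel EDMD-MPC from mean-square error bounds: sharp performance rates for most initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guarantees for model predictive control (MPC) with kernel extended dynamic mode decomposition (kEDMD) rest on pointwise error bounds, whose rate deteriorates with the state dimension~$n$. We show that, for most initial states, performance is governed by the mean-square error instead. We consider smooth control-affine systems in continuous time on a finite horizon, with strongly convex input costs and no active hard constraints. The optimal control problems may be nonconvex and are solved globally. For dynamics in the native space of a Wendland kernel of degree $k\ge2$, sampled exactly at $d$ quasi-uniform points, shrinking-horizon kEDMD-MPC has excess cost $\mathcal O(\theta^{-1}d^{-1-(2k-1)/n})$ outside a set of initial states of measure~$\theta$. For $n\ge2$ and $d^{-1+1/n}\le\theta\le4^{-n}/2$, no deterministic scheme achieves a better order on this problem class.
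\end{abstract}

\maketitle

\section{Introduction}

\noindent Extended dynamic mode decomposition (EDMD) is a common way to obtain prediction models for model predictive control (MPC) from data. Its error is naturally measured in mean square, see \cite{KM18,NPP23}. Closed-loop analysis seems to require more, because the optimizer may steer the state into a small region where the model is wrong. Kernel EDMD (kEDMD) meets this demand with pointwise bounds in terms of the fill distance \cite{KPS25,BPS24}. Bold, Schaller, Schimperna, and Worthmann~\cite{BSSW25} used these bounds to establish practical asymptotic stability of kEDMD-MPC without an invariant dictionary. Asymptotic stability was obtained in~\cite{SWS25}, and stability and suboptimality estimates that are uniform in the horizon in~\cite{MWP26}. See also~\cite{CKM26} for switching systems.

Pointwise accuracy is expensive. With $d$ points in $\R^n$ and a Wendland kernel of smoothness degree~$k$, the uniform error is of order $d^{-(k+1/2)/n}$, and so is any cost estimate that is linear in this error. There are two reasons to hope for more. First, the $L^2$-error is smaller by a factor $d^{-1/2}$. In reinforcement learning, such average errors are converted into performance bounds by \emph{assuming} that the relevant policies do not concentrate the state distribution, see \cite{MS08,RB12}. Second, the loss may be quadratic in the model error. This holds for linear-quadratic problems~\cite{MTR19} and for parametric nonlinear problems with a nondegenerate optimum~\cite{WSJ23}. Second-order sufficient conditions also underlie the MPC analysis in~\cite{LSD24}. In a general nonlinear problem, however, optimal controls may be degenerate or nonunique, and they may jump under arbitrarily small model errors.

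We prove that both gains are available simultaneously, without either assumption. Suppose that the system and its surrogate are bounded in the Sobolev space~$H^\sigma$, $\sigma>n/2+2$, and differ by a small $\eps$ in~$L^2$. Then the closed-loop cost exceeds the optimal cost by at most $C\theta^{-1}\eps^{2-2/\sigma}$ outside a set of initial states of measure~$\theta$ (Theorem~\ref{thm:main}). For kEDMD with $k\ge2$ and exact data on a quasi-uniform grid, this bound is
\begin{equation}\label{eq:rate}
    C\,\theta^{-1}\,d^{-1-(2k-1)/n}.
\end{equation}
It decays faster than $1/d$ in every dimension. For $n\ge2$ and $d^{-1+1/n}\le\theta\le4^{-n}/2$, it is optimal in both $d$ and~$\theta$: there is a cost functional for which no deterministic sampling rule and causal controller do better on all admissible systems (Theorem~\ref{thm:lower}). The same example shows that a guarantee for \emph{all} initial states cannot be better than $d^{-2k/n}$.

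Our setting differs from that of~\cite{BSSW25}. We work in continuous time with samples of the vector field, and we study performance on a fixed interval with a shrinking horizon. Constraints enter through penalties, and the optimal control problems are solved globally. The constants depend on the dimension and on the length of the interval, and the smoothness required by the kernel grows with~$n$. We assume neither controllability nor convexity of the optimal control problem.

The main tool is Proposition~\ref{prop:main}. It bounds the measure of the initial states from which a nearly optimal trajectory visits a small ball, and it improves this bound if the trajectory has a distant competitor. The proof builds on several classical ideas. Exchanging the tails of two trajectories goes back to Mather's crossing lemma~\cite{Mat91}. Semiconcavity of value functions~\cite{CS04} is known to yield density bounds in mean field games~\cite{Car13} and first-order $L^1$-stability of Hamilton--Jacobi equations~\cite{LT01}. Coverings by affinely normalized convex sets are familiar from the Monge--Amp\`ere equation~\cite{CG96}. The new ingredient is a crossing lemma for ellipsoids built from controllability Gramians, which localizes second-order estimates for underactuated systems.
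\\

\noindent\textbf{Notation}. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for $L^2$-norms in time and the associated operator norms. The open ball with center $z$ and radius $r$ is $\cB_r(z)$, and $\vol$ is the outer Lebesgue measure. We set $[a:b]:=\mathbb Z\cap[a,b]$. For a convex function~$w$, the $\delta$-subdifferential $\partial_\delta w(\zeta)$ is the convex set of all $b$ with $w\ge w(\zeta)-\delta+b^\top(\cdot-\zeta)$. The constants $C,c>0$ may change from line to line. They and all thresholds depend only on $n$, $m$, the kernel, the cost functions, and the quantities $\Omega,\sigma,B,B',T,\delta_0$ introduced below.

\section{Kernel EDMD and mean-square errors}\label{sec:kedmd}

\noindent Let $\Omega\subset\R^n$ be a closed cube. We consider the control-affine system
\begin{equation}\label{eq:sys}
    \dot x=f(x,u)=g_0(x)+G(x)u=g(x)\bar u,\qquad g:=[\,g_0\mid G\,],\quad \bar u:=\binom{1}{u},
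\end{equation}
with input $u\in\R^m$.

\begin{assumption}[Smoothness]\label{a:smooth}
For some $\sigma>n/2+2$ and $B>0$, the map $g\in C^2(\R^n,\R^{n\times(m+1)})$ and its first two derivatives are bounded by~$B$, and $\|g\|_{H^\sigma(\Omega)}\le B$.
\end{assumption}

Our analysis applies to every model with the following two properties, regardless of how it was learned. The constant $B'$ is fixed.

\begin{definition}\label{def:surrogate}
The model $f^\eps(x,u)=g^\eps(x)\bar u$ is an \emph{$\eps$-surrogate} if its error $e:=g^\eps-g$ satisfies $\|e\|_{L^2(\Omega)}\le\eps$ and $\|e\|_{H^\sigma(\Omega)}\le B'$.
\end{definition}

\noindent\textbf{The kEDMD surrogate}. Let $\mathsf k$ be the Wendland kernel of smoothness degree $k\ge2$. Its reproducing kernel Hilbert space on $\Omega$ equals $H^\sigma(\Omega)$ with $\sigma=\frac{n+1}{2}+k$, and the norms are equivalent, see \cite[Chapter~10]{Wen05}. For pairwise distinct points $\cX=\{x_1,\dots,x_d\}\subset\Omega$, let $K_\cX=(\mathsf k(x_i,x_j))_{i,j}$ be the kernel matrix and $h_\cX=\max_{x\in\Omega}\min_i|x-x_i|$ the fill distance.

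\begin{assumption}[Data requirements]\label{a:data}
For each $i\in[1:d]$, the values $f(x_i,u_{ij})$, $j\in[0:m]$, are given, where $U_i:=[\bar u_{i0}\mid\dots\mid\bar u_{im}]$ is invertible.
\end{assumption}

This corresponds to cluster radius zero in~\cite{BSSW25}. The data determine $g(x_i)=[f(x_i,u_{i0})\mid\dots\mid f(x_i,u_{im})]U_i^{-1}$. Applying the Koopman generators to the coordinate functions and projecting onto the span of the features $\mathsf k(x_j,\cdot)$ gives
\begin{equation}\label{eq:kedmd}
    g^\eps(x)=\sum_{i,j=1}^d g(x_i)\,(K_\cX^{-1})_{ij}\,\mathsf k(x_j,x),
\end{equation}
cf.\ \cite[Remark~4.7]{SBP25} for generator kEDMD. The following known result combines the minimal-norm property of kernel interpolation with the estimate for Sobolev functions with scattered zeros in~\cite{NWW05}.

\begin{theorem}[Approximation error]\label{thm:approx}
Let Assumptions~\ref{a:smooth} and~\ref{a:data} hold with $\sigma=\frac{n+1}2+k$. There is $h_0>0$ such that, for $h_\cX\le h_0$, the model~\eqref{eq:kedmd} satisfies $\|e\|_{H^\sigma(\Omega)}\le C$ and $\|e\|_{L^2(\Omega)}\le Ch_\cX^\sigma$.
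\end{theorem}

\noindent\textbf{Local errors}. With an $\eps$-surrogate we associate the length $r:=\eps^{1/\sigma}$. Let $Z\subset\Omega$ be a maximal set of points with mutual distances at least~$r$. The balls $\cB_r(z)$, $z\in Z$, then cover~$\Omega$. We define
\[
    a_z:=\sup\big\{r^{-1}|e(y)|+|De(y)| : y\in\Omega\cap\cB_{2r}(z)\big\}.
\]

\begin{lemma}\label{lem:local}
For sufficiently small $\eps$, every $\eps$-surrogate satisfies
\[
    \sum_{z\in Z}r^na_z^2\le Cr^{2\sigma-2},\qquad \sup_\Omega\,(|e|+r|De|)\le Cr^{\sigma-n/2}.
\]
\end{lemma}
\begin{proof}
Divide $\Omega$ into congruent cubes $Q$ with side length in $[r,2r]$. Rescaling the embedding $H^\sigma\subset C^1$ on the unit cube yields
\[
    r^n\sup_Q\,(|e|+r|De|)^2\le C\big(\|e\|_{L^2(Q)}^2+r^{2\sigma}|e|_{H^\sigma(Q)}^2\big),
\]
where $|\cdot|_{H^\sigma}$ is the Sobolev--Slobodeckij seminorm. The right-hand sides sum to at most $C(\eps^2+r^{2\sigma})\le Cr^{2\sigma}$. Each ball $\cB_{2r}(z)$ meets a bounded number of cubes, and conversely. This gives both claims.
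\end{proof}

\section{MPC with the surrogate}\label{sec:mpc}

\noindent Fix $T>0$ and a compact set $S\subset\Omega$ of initial states. For $u\in L^2(0,T;\R^m)$, let $x_u$ be the solution of~\eqref{eq:sys} with $x_u(0)=\xi$, and set
\[
    J(\xi,u):=\int_0^T\ell(x_u(t),u(t))\,\mathrm dt+V_f(x_u(T)),\qquad \ell(x,u):=q(x)+\varphi(u).
\]

\begin{definition}
The value function is $V(\xi):=\inf_uJ(\xi,u)$, and the \emph{excess cost} is $\gamma(\xi,u):=J(\xi,u)-V(\xi)$. A pair $(\xi,u)$ with $\xi\in S$ is \emph{$\delta$-optimal} if $\gamma(\xi,u)<\delta$.
\end{definition}

\begin{assumption}[Costs and domain]\label{a:cost}
The functions $q$, $\varphi$, and $V_f$ are nonnegative with Lipschitz continuous gradients, and $\varphi$ is strongly convex. There is $\delta_0\in(0,1]$ such that $\cB_{\delta_0}(x_u(t))\subset\Omega$ for all $\delta_0$-optimal pairs and all $t\in[0,T]$.
\end{assumption}

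\begin{remark}
Assumption~\ref{a:cost} covers the usual quadratic costs. It also covers soft constraints given by squared distances to convex sets. The last condition says that the data domain contains the nearly optimal trajectories. It holds, for instance, if the running cost of coming within distance $\delta_0$ of $\partial\Omega$ exceeds $\max_SV+\delta_0$.
\end{remark}

The controller is given in Algorithm~\ref{alg:mpc}. With the model~\eqref{eq:kedmd}, we call it kEDMD-MPC. The state constraint in~\eqref{eq:OCP} keeps the prediction in the region where the surrogate was learned.

\begin{algorithm}[htb]
\caption{Shrinking-horizon MPC with a surrogate}\label{alg:mpc}
\raggedright
\textit{Input:} Surrogate $f^\eps$ and times $0=t_0<t_1<\dots<t_N=T$.\\[1mm]
For $j=0,\dots,N-1$:\\[1mm]
\textit{(1)} Measure the state $x(t_j)$ of system~\eqref{eq:sys}.\\[1mm]
\textit{(2)} Find a global minimizer $v\in L^2(t_j,T;\R^m)$ of
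\begin{equation}\label{eq:OCP}\tag{OCP}
\begin{split}
    &\int_{t_j}^T\ell(y(t),v(t))\,\mathrm dt+V_f(y(T))\\
    &\text{s.t.}\quad \dot y=f^\eps(y,v),\quad y(t_j)=x(t_j),\quad y(t)\in\Omega\ \text{ on }[t_j,T].
\end{split}
\end{equation}
\textit{(3)} Apply $u^{\mathrm{cl}}:=v$ to system~\eqref{eq:sys} on $[t_j,t_{j+1})$.
\end{algorithm}

Since $\varphi$ is strongly convex, bounded costs imply bounded controls in~$L^2$. Since the dynamics are control affine, weak convergence of controls implies uniform convergence of trajectories. Hence the infimum $V(\xi)$ is attained, and \eqref{eq:OCP} has a minimizer whenever it is feasible.

\section{Performance of kEDMD-MPC}\label{sec:performance}

\noindent Assumptions~\ref{a:smooth} and~\ref{a:cost} hold throughout this section. We proceed in three steps.
\begin{itemize}
    \item[1)] We attach an ellipsoid to each nearly optimal trajectory. If two of these ellipsoids meet, then the trajectories have almost the same past (Lemma~\ref{lem:crossing}).
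    \item[2)] In each ellipsoid we apply an estimate for convex functions (Lemma~\ref{lem:convex}). This bounds the set of initial states that are sensitive to a model error in a given ball (Proposition~\ref{prop:main}).
    \item[3)] We sum over all balls and follow the closed loop (Theorem~\ref{thm:main}).
\end{itemize}
The first two steps involve only the true system.
\\

\noindent\textbf{Linearization}. For a pair $(\xi,u)$ with trajectory $x$, let $A=\partial_xf(x,u)$. Define the fundamental matrix $X$ and the adjoint $p$ by
\[
    \dot X=AX,\quad X(0)=I,\qquad -\dot p=A^\top p+\nabla q(x),\quad p(T)=\nabla V_f(x(T)).
\]
Further, set
\[
    \rho:=\nabla\varphi(u)+G(x)^\top p,\qquad \cG_tv:=\int_0^tX(s)^{-1}G(x(s))v(s)\,\mathrm ds .
\]
Thus $(\cG_t^*\pi)(s)=G(x(s))^\top X(s)^{-\top}\pi$ for $s\le t$. Primes mark the quantities belonging to a second pair $(\xi',u')$, and
\[
    \Delta_t:=|\xi'-\xi|+\|u'-u\|_{L^2(0,t)}.
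\]

The following facts are standard consequences of Gronwall's lemma, and they hold uniformly on bounded sets of pairs. The quantities $x$, $p$, $X$, $X^{-1}$, and $\cG_t$ are bounded, and
\begin{gather}
    \sup_{[0,t]}\big(|x'-x|+|X'-X|\big)+\|\cG_t'-\cG_t\|\le C\Delta_t,\qquad \sup_{[0,T]}|p'-p|\le C\Delta_T,\label{eq:lip}\\
    x'(t)-x(t)=X(t)\big[\xi'-\xi+\cG_t(u'-u)\big]+\mathcal O(\Delta_t^2).\label{eq:taylor}
\end{gather}
The same estimates hold with any other initial time. The gradient of $J$ is $(p(0),\rho)$, which is Lipschitz continuous on bounded sets by~\eqref{eq:lip}. A gradient step in $u$ therefore lowers the cost by at least $c\|\rho\|^2$. Consequently,
\begin{equation}\label{eq:rho}
    \|\rho\|\le C\sqrt\delta\qquad\text{for every $\delta$-optimal pair with $\delta\le1$.}
\end{equation}
In particular, optimal controls satisfy $\rho=0$ and are uniformly bounded in~$L^\infty$.

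\begin{lemma}[Comparison of nearly optimal pairs]\label{lem:shoot}
Let $(\xi,u)$ and $(\xi',u')$ be $\delta$-optimal with $\delta\le1$, and let $\pi:=p'(0)-p(0)$. Then, for all $t\in[0,T]$,
\begin{align}
    |u'-u|&\le C\big(|\rho|+|\rho'|+|x'-x|+|p'-p|\big)\quad\text{a.e.},\label{eq:pointwise}\\
    \Delta_t&\le C\big(|x'(t)-x(t)|+|p'(t)-p(t)|+\sqrt\delta\big),\label{eq:backward}\\
    \Delta_t&\le C\big(\|\cG_t^*\pi\|+|\xi'-\xi|+\sqrt\delta\big),\label{eq:forward}\\
    \|\cG_t^*\pi\|&\le C\big(\Delta_t+\sqrt\delta\big).\label{eq:converse}
\end{align}
\end{lemma}
\begin{proof}
Strong convexity gives $|u'-u|\le C|\nabla\varphi(u')-\nabla\varphi(u)|$, so \eqref{eq:pointwise} follows from the definition of~$\rho$. Inserting \eqref{eq:pointwise} into the state and adjoint equations shows that $\omega:=(x'-x,p'-p)$ satisfies
\[
    |\dot\omega|\le C(1+|u|)|\omega|+C(|\rho|+|\rho'|).
\]
Gronwall's lemma, applied backward from~$t$, and \eqref{eq:rho} yield $\sup_{[0,t]}|\omega|\le C(|\omega(t)|+\sqrt\delta)$. Together with~\eqref{eq:pointwise}, this proves~\eqref{eq:backward}.

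Next, we have $p(s)=X(s)^{-\top}\big(p(0)-\int_0^sX^\top\nabla q(x)\,\mathrm d\tau\big)$. Since $p'(0)$ is bounded, \eqref{eq:lip} implies, for almost every $s\le t$,
\[
    \nabla\varphi(u'(s))-\nabla\varphi(u(s))+(\cG_t^*\pi)(s)=\rho'(s)-\rho(s)+\mathcal O(\Delta_s).
\]
As $\nabla\varphi$ is Lipschitz continuous, \eqref{eq:converse} follows. By strong convexity, the same identity gives
\[
    \Delta_s^2\le C\Big(\|\cG_t^*\pi\|^2+|\xi'-\xi|^2+\delta+\int_0^s\Delta_\tau^2\,\mathrm d\tau\Big),\qquad s\le t.
\]
Gronwall's lemma now proves~\eqref{eq:forward}.
\end{proof}

\noindent\textbf{Gramian cells}. Fix $t\in[0,T]$ and $r>0$. To a pair $(\xi,u)$ we assign the positive definite matrix $\Gamma:=(r^2\cG_t\cG_t^*+r^4I)^{1/2}$ and the ellipsoid
\[
    E:=\{\Gamma\zeta:|\zeta|\le1\}=\{r\cG_tv+r^2w:\|v\|^2+|w|^2\le1\}.
\]
We call $x(t)+X(t)E$ the \emph{cell} of the pair. Its semi-axes range from order~$r$, in directions that are easy to control, to order~$r^2$, in directions that the linearization cannot reach.

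\begin{lemma}[Crossing lemma]\label{lem:crossing}
There is $r_0\in(0,1]$ with the following property. If $r\le r_0$ and the cells of two $r^2$-optimal pairs $(\xi,u)$ and $(\xi',u')$ intersect, then
\[
    \Delta_t\le Cr,\qquad \xi'-\xi\in CE,\qquad |\Gamma(p'(0)-p(0))|\le Cr^2 .
\]
\end{lemma}
\begin{proof}
Write a common point of the cells as
\begin{equation}\label{eq:common}
    x(t)+X(t)(r\cG_tv+r^2w)=x'(t)+X'(t)(r\cG_t'v'+r^2w'),
\end{equation}
and extend $v$ and $v'$ by zero to $(t,T]$. By~\eqref{eq:rho} and the Lipschitz continuity of $\nabla J$, the pairs $(\xi,u+rv)$ and $(\xi',u'+rv')$ are $Cr^2$-optimal. By~\eqref{eq:taylor} and~\eqref{eq:common}, their states at time $t$ differ by at most~$Cr^2$.

Now exchange the controls of these two pairs on $(t,T]$. For a fixed control, the cost on $[t,T]$ is Lipschitz continuous in the state at time~$t$. Hence the sum of the two costs grows by at most~$Cr^2$. Excess costs are nonnegative, so both new pairs are $Cr^2$-optimal. We choose $r_0$ such that $Cr_0^2\le1$.

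One of the new pairs starts at $\xi$, uses $u+rv$ up to time~$t$, and uses $u'$ afterwards. We compare it with $(\xi',u'+rv')$. The controls agree on $(t,T]$ and the states at time $t$ differ by $\mathcal O(r^2)$. Thus the adjoints at time $t$ differ by $\mathcal O(r^2)$ as well. Inequality~\eqref{eq:backward} gives
\[
    |\xi'-\xi|+\|u'+rv'-u-rv\|_{L^2(0,t)}\le Cr,
\]
and hence $\Delta_t\le Cr$ for the original pairs.

By~\eqref{eq:lip}, equation~\eqref{eq:common} now becomes $x'(t)-x(t)=rX(t)\cG_t(v-v')+\mathcal O(r^2)$. Comparing this with~\eqref{eq:taylor}, we get
\[
    \xi'-\xi=\cG_t\big(r(v-v')-(u'-u)\big)+\mathcal O(r^2)\in CE .
\]
Finally, $\pi=p'(0)-p(0)$ is bounded, so \eqref{eq:converse} yields $|\Gamma\pi|^2=r^2\|\cG_t^*\pi\|^2+r^4|\pi|^2\le Cr^4$.
\end{proof}

The next lemma is a version of the classical weak-type bound for second differences of convex functions. Only one of the two slopes has to be bounded.

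\begin{lemma}\label{lem:convex}
Let $w:\R^n\to\R$ be convex, $L\ge1$, and $\lambda>0$. Let $\mathcal A$ be the set of all $\zeta$ with $|\zeta|\le L$ for which there are $\delta>0$ and $b,b'\in\partial_\delta w(\zeta)$ with
\[
    |b|\le L\qquad\text{and}\qquad\min\{1,|b'-b|\}\ge\lambda\sqrt\delta .
\]
Then $\vol(\mathcal A)\le C_{n,L}\lambda^{-2}$, where $C_{n,L}$ depends only on $n$ and~$L$.
\end{lemma}
\begin{proof}
Let $c_n$ be the mean of $|y_1|$ over the unit sphere. We may assume $\mathcal A\ne\emptyset$ and, since $\mathcal A$ is bounded, $\lambda^2\ge4/c_n$. Let $\tilde w\le w$ be the supremum of all affine minorants of $w$ whose slope has norm at most $L+1$. This function is convex and $(L+1)$-Lipschitz. Its distributional Laplacian $\mathfrak m$ is therefore a nonnegative measure with $\mathfrak m(\cB_{L+1}(0))\le C_{n,L}$.

Let $\zeta\in\mathcal A$. Moving $b'$ towards $b$, we may assume $|b'-b|=\lambda\sqrt\delta\le1$. Then $b,b'\in\partial_\delta\tilde w(\zeta)$, so
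\[
    \tilde w(\zeta+y)+\tilde w(\zeta-y)-2\tilde w(\zeta)\ge|(b'-b)^\top y|-2\delta\qquad\text{for all }y.
\]
We average over the sphere of radius $R:=4\sqrt\delta/(c_n\lambda)\le4/(c_n\lambda^2)\le1$. This shows that the mean of $\tilde w$ over $\partial\cB_R(\zeta)$ exceeds $\tilde w(\zeta)$ by at least $\delta=c_n^2\lambda^2R^2/16$. By Green's formula, this difference equals
\[
    \int_0^R\frac sn\,\frac{\mathfrak m(\cB_s(\zeta))}{\vol(\cB_s(\zeta))}\,\mathrm ds .
\]
Hence $\mathfrak m(\cB_s(\zeta))\ge\frac{n}{8}c_n^2\lambda^2\vol(\cB_s(\zeta))$ for some $s\le1$. The Hardy--Littlewood maximal inequality for the restriction of $\mathfrak m$ to $\cB_{L+1}(0)$ completes the proof.
\end{proof}

\noindent\textbf{Sensitivity to local errors}. For $z\in\R^n$, let $S_{t,z}$ be the set of all $\xi\in S$ that admit an $r^2$-optimal control $u$ with $x_u(t)\in\cB_r(z)$. For two controls with the same initial state, set
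\[
    D_t(u,u'):=\min\{1,r^{-1}|x_{u'}(t)-x_u(t)|\}+\|u'-u\|_{L^2(0,T)}.
\]
We define
\[
    M_{t,z}(\xi):=\sup\Big\{\frac{r\,D_t(u,u')}{\sqrt\delta}:\ \delta\le r^2,\ (\xi,u),(\xi,u')\text{ $\delta$-optimal},\ x_u(t)\in\cB_r(z)\Big\},
\]
with $M_{t,z}=0$ outside $S_{t,z}$. This quantity is large if a trajectory through the ball has a distant competitor and both are almost optimal. The value function is continuous on $S$, and the conditions on $(t,\xi)$ are open. Hence $M_{t,z}(\xi)$ and $\mathbf 1_{S_{t,z}}(\xi)$ are lower semicontinuous, and thus measurable, in~$(t,\xi)$.

\begin{proposition}[Local sensitivity]\label{prop:main}
For all $r\le r_0$, $t\in[0,T]$, $z\in\R^n$, and $\lambda>0$,
\[
    \vol(S_{t,z})\le Cr^n\qquad\text{and}\qquad\vol\{\xi\in S:M_{t,z}(\xi)>\lambda\}\le Cr^n\lambda^{-2}.
\]
\end{proposition}
\begin{proof}
\emph{Covering.} Consider the $r^2$-optimal pairs whose state at time $t$ lies in $\cB_r(z)$. Their cells are contained in $\cB_{Cr}(z)$ and have volume at least $c\vol(E)\ge cr^{2n}$. Hence there is a finite maximal family $(\xi_i,u_i)$ of such pairs with disjoint cells, and
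\begin{equation}\label{eq:volume}
    \sum\nolimits_i\vol(E_i)\le Cr^n .
\end{equation}
By maximality, the cell of each pair under consideration meets a cell of the family. Lemma~\ref{lem:crossing} gives $S_{t,z}\subset\bigcup_i(\xi_i+CE_i)$, which proves the first estimate. It remains to prove the second one for $\lambda$ above a fixed threshold.

\emph{A convex function.} Let $\Lambda$ be a common Lipschitz constant of $\nabla_\xi J(\cdot,u)$ on $\Omega$ for all controls of $1$-optimal pairs. For each $1$-optimal pair $(\xi,u)$, the function
\[
    \eta\mapsto\tfrac\Lambda2|\eta|^2-J(\xi,u)-p(0)^\top(\eta-\xi)-\tfrac\Lambda2|\eta-\xi|^2
\]
is affine with slope $\alpha(\xi,u):=\Lambda\xi-p(0)$. On $S$, it is bounded above by $\frac\Lambda2|\cdot|^2-V$, and at $\eta=\xi$ the difference is $\gamma(\xi,u)$. The supremum $W$ of all these functions is therefore finite and convex on $\R^n$, and
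\begin{equation}\label{eq:subgradient}
    \alpha(\xi,u)\in\partial_\delta W(\xi)\qquad\text{for every $\delta$-optimal pair with $\delta\le1$.}
\end{equation}
With $\alpha_i:=\alpha(\xi_i,u_i)$, we define the convex functions
\[
    w_i(\zeta):=r^{-2}\big(W(\xi_i+\Gamma_i\zeta)-\alpha_i^\top\Gamma_i\zeta\big).
\]

\emph{Estimate in one cell.} Let $M_{t,z}(\xi)>\lambda$, and choose $u,u',\delta$ as in the definition of $M_{t,z}$ with
\begin{equation}\label{eq:witness}
    D_t(u,u')>\lambda\tilde\delta^{1/2},\qquad\tilde\delta:=\delta/r^2 .
\end{equation}
Choose $i$ such that the cells of $(\xi_i,u_i)$ and $(\xi,u)$ intersect, and write $\xi=\xi_i+\Gamma_i\zeta$. By~\eqref{eq:subgradient}, the vectors
\[
    b:=r^{-2}\Gamma_i(\alpha(\xi,u)-\alpha_i),\qquad b':=r^{-2}\Gamma_i(\alpha(\xi,u')-\alpha_i)
\]
belong to $\partial_{\tilde\delta}w_i(\zeta)$. Lemma~\ref{lem:crossing} and $|\Gamma_i|\le Cr$ give $|\zeta|\le C$ and $|b|\le C$.

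Let $\pi$ be the difference of the initial adjoints of $(\xi,u')$ and $(\xi,u)$. Let $\cG_t$ and $\cG_{t,i}$ belong to $(\xi,u)$ and $(\xi_i,u_i)$, respectively. Then
\[
    |b'-b|^2=r^{-2}\|\cG_{t,i}^*\pi\|^2+|\pi|^2 .
\]
Lemma~\ref{lem:crossing} and~\eqref{eq:lip} yield $\|\cG_t-\cG_{t,i}\|\le Cr$, and thus $\|\cG_t^*\pi\|\le Cr|b'-b|$. Using~\eqref{eq:lip} and applying~\eqref{eq:forward} at the times $t$ and $T$, we obtain
\[
    |x_{u'}(t)-x_u(t)|\le C\big(r|b'-b|+\sqrt\delta\big),\qquad\|u'-u\|\le C\big(|b'-b|+\sqrt\delta\big).
\]
Since $D_t(u,u')$ is also bounded, there is a constant $C_1$ with
\[
    D_t(u,u')\le C_1\big(\min\{1,|b'-b|\}+\tilde\delta^{1/2}\big).
\]
For $\lambda\ge2C_1$, inequality~\eqref{eq:witness} now implies $\min\{1,|b'-b|\}\ge\lambda\tilde\delta^{1/2}/(2C_1)$. By Lemma~\ref{lem:convex}, the point $\zeta$ lies in a set of measure at most $C\lambda^{-2}$ that depends only on $i$ and~$\lambda$. Its image under $\zeta\mapsto\xi_i+\Gamma_i\zeta$ has measure at most $C\lambda^{-2}\vol(E_i)$. Summing over $i$ and using~\eqref{eq:volume} proves the claim.
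\end{proof}

We can now prove the main result. Its constants do not depend on the number or the position of the times~$t_j$.

\begin{theorem}[Performance from mean-square errors]\label{thm:main}
Let Assumptions~\ref{a:smooth} and~\ref{a:cost} hold. There are $C>0$ and $\eps_0\in(0,\frac12]$ such that, for every $\eps$-surrogate with $0<\eps\le\eps_0$, Algorithm~\ref{alg:mpc} is feasible at each step for all $\xi\in S$. Moreover, there is a measurable function $\mathcal R:S\to[0,C\eps^{1-n/(2\sigma)}]$ such that $\gamma(\xi,u^{\mathrm{cl}})\le\mathcal R(\xi)$ for every choice of times and minimizers, and
\begin{align}
    \vol\{\xi\in S:\mathcal R(\xi)>\lambda\}&\le C\lambda^{-1}\eps^{2-2/\sigma}\qquad\text{for all }\lambda>0,\label{eq:tail}\\
    \int_S\mathcal R(\xi)\,\mathrm d\xi&\le C\eps^{2-2/\sigma}\log(1/\eps).\label{eq:mean}
\end{align}
\end{theorem}
\begin{proof}
Let $r=\eps^{1/\sigma}$ and $e_\infty:=\sup_\Omega|e|$. Since $\sigma>n/2+2$, Lemma~\ref{lem:local} shows that $e_\infty/r^2$ and $\sup_\Omega|De|$ are as small as we like if $\eps_0$ is small. We also assume $r\le\min\{r_0,\delta_0\}$.

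\emph{Step 1: A majorant.} For $\xi\in S$, set
\[
    \mu_t:=\max_{z\in Z}a_zM_{t,z}(\xi),\qquad\nu_t:=\max_{z\in Z}a_z\mathbf 1_{S_{t,z}}(\xi),\qquad\Theta:=\int_0^T\mu_t\,\mathrm dt+\|\nu\|_{L^2(0,T)} .
\]
By Proposition~\ref{prop:main} and Lemma~\ref{lem:local}, there is $\kappa\le Cr^{\sigma-1}$ such that
\[
    \vol\{\mu_t>\lambda\}\le\kappa^2\lambda^{-2}\qquad\text{and}\qquad\int_S\nu_t^2\,\mathrm d\xi\le\kappa^2
\]
for all $t$ and~$\lambda$. The first bound gives $\int_Y\mu_t\,\mathrm d\xi\le2\kappa\vol(Y)^{1/2}$ for every measurable $Y\subset S$. Together with the second bound and the Cauchy--Schwarz inequality, we get $\int_Y\Theta\,\mathrm d\xi\le C\kappa\vol(Y)^{1/2}$. The choice $Y=\{\Theta^2>\lambda\}$ yields
\begin{equation}\label{eq:Theta}
    \vol\{\Theta^2>\lambda\}\le C\lambda^{-1}r^{2\sigma-2}.
\end{equation}
From now on, we fix $\xi\in S$ and an optimal control $u^\star$ with trajectory~$x^\star$.

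\emph{Step 2: Switching to the surrogate.} For a control $u$ and $\tau\in[0,T]$, let $J^\eps_\tau(u)$ be the total cost if the state follows $f$ on $[0,\tau]$ and $f^\eps$ on $[\tau,T]$. In particular, $J_T^\eps(u)=J(\xi,u)$. Let $y$ be the second part of this trajectory.

Suppose that $u$ is $r^2$-optimal. The definition of $\nu_s$ gives $|e(x_u(s))|\le r\nu_s$, and $|De|\le\nu_s$ on $\cB_r(x_u(s))\subset\Omega$. As $g^\eps$ is uniformly Lipschitz continuous on $\Omega$, Gronwall's lemma yields
\[
    \sup_{[\tau,T]}|y-x_u|\le C\int_0^T(1+|u|)\,|e(x_u)|\,\mathrm ds\le C\min\{e_\infty,\|\nu\|\}<r .
\]
This holds first up to a possible exit time from~$\Omega$, and it shows that no exit occurs.

Let $p^\eps_u(\tau)$ be the value at time $\tau$ of the adjoint of the surrogate along~$(y,u)$. The coefficient matrices of the two adjoint equations differ by at most $C(1+|u(s)|)(\|\nu\|+\nu_s)$, while the source terms and terminal values differ by at most $C\|\nu\|$. Hence
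\begin{equation}\label{eq:adjoints}
    |p_u^\eps(\tau)|\le C,\qquad|p^\eps_u(\tau)-p_u(\tau)|\le C\|\nu\|,
\end{equation}
where $p_u$ is the true adjoint.

The vector $p_u^\eps(\tau)$ is the gradient of the surrogate cost on $[\tau,T]$ with respect to the state at time~$\tau$. Delaying the switch from $\tau$ to $\tau+h$ changes the state at time $\tau+h$ by $\mathcal O(\int_\tau^{\tau+h}(1+|u|)\,\mathrm ds)$. At Lebesgue points of~$u$, this change equals $-h\,e(x_u(\tau))\bar u(\tau)+o(h)$. Therefore $\tau\mapsto J_\tau^\eps(u)$ is absolutely continuous, with
\begin{equation}\label{eq:switch}
    \frac{\mathrm d}{\mathrm d\tau}J_\tau^\eps(u)=-I_u(\tau),\qquad I_u(\tau):=p_u^\eps(\tau)^\top e(x_u(\tau))\,\bar u(\tau).
\end{equation}

\emph{Step 3: Feasibility and a uniform bound.} Let $u^j$ be the input applied on $[0,t_j)$ followed by the minimizer found at time~$t_j$, and set $u^{-1}:=u^\star$. Then $u^{\mathrm{cl}}=u^{N-1}$. We show by induction that each $u^j$ exists and satisfies
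\begin{equation}\label{eq:uniform}
    \gamma(\xi,u^j)\le Ce_\infty<r^2 .
\end{equation}
Assume that $u^{-1},\dots,u^{j-1}$ are $r^2$-optimal. By Step~2, the tail of $u^{i-1}$ is feasible for~\eqref{eq:OCP} at time $t_i$ for all $i\in[0:j]$. Thus $u^j$ exists, and $J^\eps_{t_i}(u^i)\le J^\eps_{t_i}(u^{i-1})$ for these~$i$. Combining these inequalities with~\eqref{eq:switch} gives
\begin{equation}\label{eq:chain}
    J^\eps_{t_j}(u^j)\le V(\xi)+\int_0^TI_{u^\star}\,\mathrm ds-\sum_{i=0}^{j-1}\int_{t_i}^{t_{i+1}}I_{u^i}\,\mathrm ds .
\end{equation}
For $i<j$, we have $u^i=u^{j-1}$ on $[t_i,t_{i+1})$. The right-hand side is therefore at most $V(\xi)+Ce_\infty$, with $C$ independent of~$j$. In particular, $\|u^j\|\le C$. The trajectory predicted for $u^j$ lies in $\Omega$, so by Gronwall's lemma it differs from the true one by at most $Ce_\infty$. This proves~\eqref{eq:uniform}.

\emph{Step 4: The quadratic bound.} Let $\bar\gamma:=\max_j\gamma(\xi,u^j)$ and $\delta\in(\bar\gamma,r^2]$. Fix $j\ge0$, and let $u:=u^j$ have trajectory $x$ and gradient~$\rho$. For $s\in[t_i,t_{i+1})$, put $v_s:=u^{\min\{i,j\}}$. This control is $\delta$-optimal and agrees with $u$ on $[0,t_{i+1})$. By~\eqref{eq:switch} and~\eqref{eq:chain},
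\begin{equation}\label{eq:gap}
    \gamma(\xi,u)\le\int_0^T\big(I_{u^\star}(s)-I_{v_s}(s)\big)\,\mathrm ds .
\end{equation}
With all functions evaluated at $s$, the integrand equals
\[
    (p^\eps_{u^\star}-p^\eps_{v_s})^\top e(x^\star)\bar u^\star+(p^\eps_{v_s})^\top\big(e(x^\star)-e(x)\big)\bar u^\star+(p^\eps_{v_s})^\top e(x)(\bar u^\star-\bar u).
\]
Choose $z,z^\star\in Z$ with $x(s)\in\cB_r(z)$ and $x^\star(s)\in\cB_r(z^\star)$, and recall that $u^\star$ is bounded. By~\eqref{eq:lip} and~\eqref{eq:adjoints}, the first term is at most
\[
    Cra_{z^\star}\big(\|v_s-u^\star\|+\|\nu\|\big)\le C\big(\mu_s\sqrt\delta+\nu_s\|\nu\|\big).
\]
For the second term, we use the bound on $De$ if $|x(s)-x^\star(s)|<r$, and the bound on $e$ otherwise. In both cases the term is at most
\[
    Cr(a_z+a_{z^\star})D_s(u,u^\star)\le C\mu_s\sqrt\delta .
\]
By~\eqref{eq:lip} and~\eqref{eq:pointwise}, the third term is at most
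\[
    Cra_z\big(\|u-u^\star\|+|\rho(s)|\big)\le C\big(\mu_s\sqrt\delta+\nu_s|\rho(s)|\big).
\]
We insert these bounds into~\eqref{eq:gap}, use~\eqref{eq:rho}, and maximize over~$j$. This gives $\bar\gamma\le C(\Theta\sqrt\delta+\Theta^2)$. Letting $\delta\downarrow\bar\gamma$ and applying Young's inequality, we conclude that $\bar\gamma\le C\Theta^2$.

Now set $\mathcal R:=C\min\{\Theta^2,e_\infty\}$. The uniform bound on $\mathcal R$ follows from Lemma~\ref{lem:local}, and \eqref{eq:tail} follows from~\eqref{eq:Theta}. Since $\mathcal R\le1$ for small $\eps_0$, integrating $\min\{\vol(\Omega),C\lambda^{-1}\eps^{2-2/\sigma}\}$ over $\lambda\in(0,1)$ proves~\eqref{eq:mean}.
\end{proof}

By Theorem~\ref{thm:approx}, the kEDMD model is an $\eps$-surrogate with $\eps=Ch_\cX^\sigma$. Since $2\sigma-2=n+2k-1$, we obtain the following result.

\begin{corollary}[Performance of kEDMD-MPC]\label{cor:kedmd}
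Let Assumptions~\ref{a:smooth}--\ref{a:cost} hold with $\sigma=\frac{n+1}2+k$ and $k\ge2$, and let $h_\cX$ be sufficiently small. Then the excess cost of kEDMD-MPC is at most $Ch_\cX^{k+1/2}$ for all $\xi\in S$. For every $\theta>0$, it is at most
\[
    C\,\theta^{-1}h_\cX^{\,n+2k-1}
\]
outside a set of initial states of measure at most~$\theta$. For grids with $h_\cX=\mathcal O(d^{-1/n})$, this is the bound~\eqref{eq:rate}.
\end{corollary}

\section{Sharpness of the rate}\label{sec:lower}

\noindent We now show that the order in~\eqref{eq:rate} cannot be improved, even by a controller that keeps learning in closed loop. A \emph{deterministic scheme} first evaluates $f$ at $d$ state-input pairs, each of which may depend on the previous answers. It then controls the system by a deterministic causal rule, which may use the data and the entire past of the state. Note that kEDMD-MPC on $d$ points uses $(m+1)d$ evaluations.

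\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$, $m=1$, and $\sigma>n/2+2$. There are $T$, $\Omega$, $S$, $B$, $\delta_0$, cost functions, and $c>0$ with the following property. For every deterministic scheme with $d$ evaluations and every $\theta$ with $d^{-1+1/n}\le\theta\le4^{-n}/2$, there is a system satisfying Assumptions~\ref{a:smooth} and~\ref{a:cost} for which the excess cost is at least
\[
    c\,\theta^{-1}d^{-(2\sigma-2)/n}
\]
on a set of initial states of outer measure at least~$\theta$.
\end{theorem}
\begin{proof}
Let $T=3$, $S=[0,1]^n$, $\Omega=[-8,8]^n$, and $\ell(x,u)=u^2/2$. Let $V_f$ be a nonnegative convex function of $x_1$ with Lipschitz gradient that equals $x_1+9$ for $x_1\ge-8$. In this proof, subscripts denote coordinates. We consider the two systems
\[
    \dot x_1=1+u\pm\psi(x),\qquad\dot x_2=1,\qquad\dot x_j=0\quad(j\ge3).
\]

\emph{The perturbation.} Run the scheme with $\psi=0$ and record the $d$ sampled states. Let $L:=\lceil(4d)^{1/n}\rceil$ and $h:=1/L$. Divide $[0,1]\times[2,3]\times[0,1]^{n-2}$ into cubes of side~$h$. They form $L^{n-1}$ columns in the $x_2$-direction. Call a cube empty if its interior contains no sample. At least half of the columns contain at least $L/2$ empty cubes, because $d\le L^n/4$.

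Set $\beta:=2\cdot4^{n-1}\theta$, so that $h^{n-1}\le\beta\le1/4$. Select $\lceil\beta L^{n-1}\rceil\le2\beta L^{n-1}$ of these columns. Fix a smooth function $\chi:\R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. Define
\[
    \psi(x):=\eta\sum_z(x_1-z_1)\prod_{j=1}^n\chi\Big(\frac{x_j-z_j}{h}\Big),\qquad\eta:=c_0h^{\sigma-1}\beta^{-1/2},
\]
where $z$ runs over the centers of the empty cubes in the selected columns, and $c_0>0$ is a small constant. Since $\psi$ vanishes at all samples, the scheme collects the same data for both signs.

We have $\eta\le c_0h$ and $|\psi|\le c_0h^2$, and the first two derivatives of $\psi$ are uniformly bounded. The support of $\psi$ has measure at most~$2\beta$. Thus $\|\psi\|_{H^s}\le C_s\eta h^{1-s}\beta^{1/2}$ for all integers $s\ge0$, and by interpolation for $s=\sigma$. Assumption~\ref{a:smooth} therefore holds with a fixed~$B$.

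Write $v:=1+u$. Convexity gives $V_f(x)\ge x_1+9$ everywhere, so
\[
    J(\xi,u)\ge\xi_1+\tfrac{21}2+\tfrac12\|v\|^2\pm\int_0^3\psi(x_u)\,\mathrm dt,
\]
with equality if the trajectory ends in~$\Omega$. Comparison with $v=0$ yields
\begin{equation}\label{eq:coercive}
    \gamma(\xi,u)\ge\tfrac12\|v\|^2-6c_0h^2 .
\end{equation}
Hence $1$-optimal controls satisfy $\|v\|\le2$, and their trajectories stay in $[-7,7]^n$. This verifies Assumption~\ref{a:cost} with $\delta_0=1$.

\emph{The excess cost.} Let $S_0$ be the set of all $\xi\in S$ such that, for some center $z$ as above, $|\xi_j-z_j|\le h/8$ for all $j\ne2$. Then $\vol(S_0)\ge4^{1-n}\beta=2\theta$. Fix $\xi\in S_0$.

If $\|v\|>h/32$, then \eqref{eq:coercive} gives $\gamma\ge\eta^2$ for small~$c_0$. If $\|v\|\le h/32$, then $y:=x_1-z_1$ stays in $[-h/4,h/4]$ and solves the linear equation
\[
    \dot y=v\pm\eta\,b(\xi_2+t)\,y .
\]
Here $b$ is the sum of the functions $\chi((\cdot-z_2)/h)$ over the empty cubes of the column. It is supported in $[2,3]$, and $\bar b:=\int b\in[\frac14,1]$. Variation of constants shows that, on this set of controls, $J$ equals $\frac12\|v-v_\pm\|^2$ up to a term independent of~$v$, where
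\[
    v_\pm(t):=1-\exp\Big(\pm\eta\int_t^3b(\xi_2+s)\,\mathrm ds\Big).
\]
For small $c_0$, we have $\|v_\pm\|\le h/32$. Consequently, every control satisfies
\[
    \gamma(\xi,u)\ge\min\{\eta^2,\tfrac12\|v-v_\pm\|^2\}.
\]

For $t\le1$, we have $x_2(t)\le2$, so the trajectory has not yet met the support of~$\psi$. The controller therefore applies the same input on $[0,1]$ for both signs. On this interval, $|v_+-v_-|=2\sinh(\eta\bar b)\ge\eta/2$. For at least one sign, it follows that $\|v-v_\pm\|\ge\eta/4$, and hence $\gamma\ge\eta^2/32$. One of the two signs has this property on a subset of $S_0$ of outer measure at least~$\theta$. Since $\eta^2\ge c\,\theta^{-1}d^{-(2\sigma-2)/n}$, the proof is complete.
\end{proof}

For $\sigma=\frac{n+1}2+k$, Theorem~\ref{thm:lower} matches Corollary~\ref{cor:kedmd} up to a constant factor in the stated range of~$\theta$. For large~$d$, the choice $\theta=d^{-1+1/n}$ shows that some initial states incur an excess cost of at least $c\,d^{-2k/n}$. The exceptional set in Corollary~\ref{cor:kedmd} is thus unavoidable.

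\section{Conclusions}

\noindent For smooth control-affine systems on a finite horizon, with strongly convex input costs and no active hard constraints, the $L^2$-error of a Sobolev-bounded surrogate controls the closed-loop loss for most initial states. For kEDMD-MPC, the resulting rate is optimal among deterministic schemes in the sense of Theorem~\ref{thm:lower}. Hard input constraints remain open, because the crossing lemma perturbs controls in arbitrary directions. So does the infinite horizon. A stabilizing controller concentrates the state at the set point, so Proposition~\ref{prop:main} cannot hold uniformly in~$T$.

\end{document}
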